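\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
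\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\omegab}{\boldsymbol\omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lip}{Lip}

\title{Optimal Mesh-Independent Rates for Operator Learning\\ with Tensor-Product Cauchy Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator learning approximates maps between function spaces from input-output pairs. No method learns all Lipschitz or $C^k$ operators at an algebraic rate, and the algebraic rates known for PDE problems mostly rest on holomorphy or on an assumption that the target fits the model. We show that the Cauchy random feature method of Liao, Needell and Schaeffer, suitably scaled, is minimax optimal on a class of operators with one mixed derivative in the grid values of the input. For bounded inputs with $\alpha\le1$ derivatives in $L^1([0,1]^d)$, the mean error from $M$ samples is $M^{-\frac{d+2\alpha}{2d+2\alpha}+o(1)}$, for every input distribution and uniformly in the grid. We also find the optimal exponents for the root mean square error and for noisy data. The class contains Burgers, Helmholtz and two-dimensional Navier--Stokes solution operators whose data depend on the input through an unknown Lipschitz law. The choice of features is essential. On one elementary member of the class, Gaussian features, all other isotropic features and all radial kernels converge at most logarithmically.
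\end{abstract}

\section{Introduction}

Many computations require solving one partial differential equation (PDE) for a large number of coefficients, sources or initial states. Operator learning replaces these solves by a model fitted to examples. Kernel methods do this by linear algebra and compete well with neural operators \cite{BDHO}. Liao, Needell and Schaeffer \cite{LNS} replaced the kernel by random Fourier features \cite{RR} of the $n$ grid values of the input, with independent Cauchy weights. They motivated this choice by its link to mixed Sobolev spaces, and they observed small errors that hardly change with the grid. Yu and Schaeffer \cite{YS} added regularization and multivariate Student's $t$ weights.

The error bound in \cite{LNS} does not explain these observations. It contains Lipschitz constants of trained models and the fill-in distance of the $M$ training inputs in a domain of $\R^n$, which is at best of order $M^{-1/n}$. Some such loss is unavoidable, since Lipschitz and $C^k$ operators cannot be learned at an algebraic rate \cite{KLM,AMP}. Algebraic rates are known for holomorphic operators \cite{CD,ADM,RWZ,HWZ}; see \cite{AHRS} for kernel methods in that setting. They are also known when the target satisfies a source condition for the kernel \cite{LN,NM,SYZ} or is well approximated by a neural operator \cite{KLM}, and for mixed smoothness in coordinates of decreasing importance \cite{SW,OS}. The survey \cite{BFN} asks for practically relevant classes with algebraic minimax rates, and for optimal estimators beyond holomorphy.

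We exhibit such a class and show that the method of \cite{LNS} is optimal on it. The contributions are as follows.
\begin{itemize}
\item {\bf Optimal Rates.} For operators of mixed Sobolev smoothness one in the grid values, we prove algebraic error bounds that are uniform in the grid and in the input distribution (Theorem \ref{main}). They cover ridge regression, noisy outputs and, under a density condition, the min-norm interpolation used in \cite{LNS}. No estimator has better exponents (Theorem \ref{minimax}).
\item {\bf Verified PDE Operators.} We check the smoothness condition for Burgers, Helmholtz and Navier--Stokes equations, with no smallness assumption and with an unknown, possibly nondifferentiable, constitutive law (Theorem \ref{OL}). A slower algebraic rate holds for Darcy flow with H\"older coefficients (Theorem \ref{darcy}).
\item {\bf Separation from Isotropic Features.} For $G(u)=\int|u-\frac12|$ and a suitable input distribution, accuracy $\varepsilon$ requires $\exp(c\varepsilon^{-2/9})$ isotropic features or radial kernel centers (Theorem \ref{isotropic}). With tensor-product Cauchy weights, $\varepsilon^{-2-o(1)}$ features and samples suffice.
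\end{itemize}

The mechanism is that the Cauchy kernel is a Gaussian kernel in the indicator function of the subgraph of $u$, and every pointwise nonlinearity of $u$ is affine in that indicator. This lifting is familiar from kinetic formulations of conservation laws \cite{Br}. That $\ell_1$ kernels detect nonlinear effects of single coordinates was shown, for variable selection, in \cite{RLJ}. Our derivative bounds have the product and order dependent form of \cite{KSS}. We also use anchored decompositions \cite{KSWW}, spectral approximation by random features \cite{AKM,RuRo}, matrix symmetrization \cite{Ru,Tr}, and dimension counting for isotropic features \cite{YSh,GMMM}. The main new step is Theorem \ref{approx}: every operator in the class is very close to a function of subpolynomial kernel norm. It takes the place of a source condition.

Section \ref{Sec:framework} defines the class and the method. Section \ref{Sec:RF} proves the generalization bounds, and Section \ref{Sec:Operator} applies them to PDEs. The lower bounds are in Section \ref{Sec:lower}.

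{\bf Notations.} We write $[N]=\{1,\dots,N\}$. For Hermitian matrices or kernels, $\preceq$ is the positive semidefinite order. Outputs lie in a separable complex Hilbert space $\Vc$ with norm $\|\cdot\|$. Matrices act on $\Vc^m$ in the usual way, and $\|y\|_{\Bb}^2=\langle y,\Bb^{-1}y\rangle$ for positive definite $\Bb$. For $I\subset[n]$ we set $\partial_I=\prod_{i\in I}\partial_i$, and $(\xi_I,\ab_{-I})$ is the vector with entries $\xi_i$ on $I$ and $a_i$ elsewhere. Constants $c,C>0$ may change from line to line.

\section{Problem Statement}\label{Sec:framework}

Let $D=[0,1]^d$. Level $j$ consists of the $n_j=2^{jd}$ dyadic cubes of side $2^{-j}$, and $P_j$ replaces a function by its averages over these cubes.

\begin{assumption}\label{inputs}
For some $\alpha\in(0,1]$ and $R\ge1$, the inputs belong to
\[
\Uc=\big\{u:D\to[0,1]\ :\ \|u-P_ju\|_{L^1}\le R\,2^{-\alpha j}\text{ for all }j\ge0\big\}.
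\]
\end{assumption}

By Poincar\'e's inequality this holds for $[0,1]$-valued functions in a ball of $W^{\alpha,1}(D)$ or $C^\alpha(D)$, and with $\alpha=1$ in a ball of $BV(D)$. Inputs may therefore have jumps.

Fix a grid level $J$, with cubes $D_1,\dots,D_n$ and $n=n_J$. We identify $\ub\in[0,1]^n$ with a step function, so that $\|\ub\|_{L^1}=\frac1n\sum_i|u_i|$. The sampling operator is $S_\Uc=P_J$. It maps $\Uc$ into $\Uc_n:=\Uc\cap[0,1]^n$, because $P_J$ is a contraction on $L^1$ that commutes with $P_j$.

\begin{problem}
Learn $G:\Uc\to\Vc$ from $\{(S_\Uc u_\ell,G(u_\ell))\}_{\ell\in[M]}$, where the $u_\ell$ are independent samples from an unknown distribution on $\Uc$, with a bound that does not deteriorate as $n\to\infty$.
\end{problem}

\subsection{Operator learning framework}

As in \cite{BDHO,LNS}, the estimator is $\hat G=\hat f\circ S_\Uc$, where $\hat f$ approximates a map $f:[0,1]^n\to\Vc$. Usually $f$ is the restriction of $G$ to step functions. Sampled outputs correspond to a finite-dimensional $\Vc$.

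\begin{definition}[{\bf Mixed Sobolev Norm}]\label{norm}
Let $L\ge1$, and let $f:[0,1]^n\to\Vc$ be continuous with weak derivatives $\partial_If\in L^2$ for all $I\subset[n]$. Then $\|f\|_L$ is the least $B$ such that
\begin{equation}\label{class}
\sum_{|I|=k}\int_{[0,1]^I}\|\partial_If(\xi_I,\ab_{-I})\|^2\,d\xi_I\le B^2\,k!\Big(\frac{L^2}{n}\Big)^k
\quad\text{for all }0\le k\le n,\ \ab\in[0,1]^n .
\end{equation}
\end{definition}

For $k=0$ this says $\sup\|f\|\le B$. The pointwise bounds $\|\partial_If\|\le B\,|I|!\,(L/n)^{|I|}$ imply \eqref{class}. No variable is differentiated twice, and all variables are equally important. For example, $f(\ub)=\int_D|\ub-\frac12|$ has $\|f\|_L\le1$ on every grid.

\subsection{Random Feature Operator Learning}

Let $\rho$ be the law on $\R^n$ whose coordinates are independent Cauchy variables with scale $\gamma/n$. Draw $\omegab_1,\dots,\omegab_N$ independently from $\rho$, and independently of the data $(\ub_\ell,v_\ell)$. For $\lambda>0$ the model is
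\begin{equation}\label{model}
\hat f(\ub)=\sum_{k=1}^Nc_ke^{i\langle\omegab_k,\ub\rangle},\qquad
c\in\Vc^N\text{ minimizing }\ \frac1M\sum_{\ell=1}^M\|\hat f(\ub_\ell)-v_\ell\|^2+\lambda N\sum_{k=1}^N\|c_k\|^2 ,
\end{equation}
where $\langle\omegab,\ub\rangle$ is the Euclidean inner product. For $\lambda=0$ we take the interpolant with least $\sum_k\|c_k\|^2$, as in \cite{LNS}.

\section{Random Feature Generalization Error}\label{Sec:RF}

\subsection{Set-up and Notations}

Let $\chi_u(x,\xi)=\one\{\xi<u(x)\}$ on $D\times[0,1]$. The kernel of the features is
\begin{equation}\label{kernel}
K(\ub,\ub')=\E\,e^{i\langle\omegab,\ub-\ub'\rangle}=\exp\big(-\gamma\|\ub-\ub'\|_{L^1}\big)=\exp\big(-\gamma\|\chi_\ub-\chi_{\ub'}\|_{L^2}^2\big).
\end{equation}
Its $\Vc$-valued reproducing kernel Hilbert space on $[0,1]^n$ is $\Fc(\rho)$, with norm $\|\cdot\|_\rho$. We always assume
\begin{equation}\label{gamma}
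6L^2\log M\le\gamma\le\log M\sqrt{\log\log M}.
\end{equation}
The upper endpoint can be used without knowing $L$. The exponents are
\[
s=\frac{\alpha}{d+\alpha},\qquad
\theta_1=\frac{1+s}2=\frac{d+2\alpha}{2d+2\alpha},\qquad
\theta_2=\frac12,\qquad
\theta_*=\frac{1+s}{2(2+s)}=\frac{d+2\alpha}{4d+6\alpha}.
\]
The parameters $d,\alpha,R,L$, the failure probability $\delta\in(0,1)$ and the density bound $\Lambda$ below are fixed. All statements in this section hold for sufficiently large $M$. The threshold and the factors $M^{o(1)}$ are determined by the fixed parameters. They do not depend on $n$, $\Vc$, $N$, $\lambda$, $\gamma$, the target or the distribution.

\subsection{Main Results}

\begin{theorem}[{\bf Generalization Error Bound}]\label{main}
Let $(\ub_\ell,v_\ell)$ be independent copies of a pair $(\ub,v)\in\Uc_n\times\Vc$, and let $\mu$ be the law of $\ub$. Let $\|f\|_L<\infty$ and $\varepsilon^2=\E\|v-f(\ub)\|^2$. For $p\in\{1,2\}$, each of the following holds with probability at least $1-\delta$.
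\begin{enumerate}
\item[(a)] If $M^{-4}\le\lambda\le1$ and $N\ge\lambda^{-1}\log^2M$, then
\[
\|f-\hat f\|_{L^p(\mu)}\le M^{o(1)}\big(M^{-\theta_p}+\sqrt\lambda\big)\big(\|f\|_L+\varepsilon/\sqrt\lambda\big).
\]
\item[(b)] If each coordinate of $\ub$ has a density bounded by $\Lambda$, $\lambda=0$ and $N\ge M^3\log^3M$, then the interpolant exists and
\[
\|f-\hat f\|_{L^p(\mu)}\le M^{-\theta_p+o(1)}\big(\|f\|_L+M^{3/2}\varepsilon\big).
\]
\item[(c)] Suppose that the labels are $v_\ell+\zeta_\ell$, where the $\zeta_\ell$ are centered, independent of each other and of everything else, and $\E\|\zeta_\ell\|^2\le\varsigma^2$. If $\lambda=M^{-2\theta_*}$ and $N\ge M^{2\theta_*}\log^2M$, then
\[
\|f-\hat f\|_{L^2(\mu)}\le M^{o(1)}\big(M^{-\theta_*}(\|f\|_L+\varsigma)+\varepsilon\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $N\ge\log^2M$ and $\lambda=\max\{M^{-2\theta_p},N^{-1}\log^2M\}$, part (a) reads
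\begin{equation}\label{summary}
\|f-\hat f\|_{L^p(\mu)}\le M^{o(1)}\Big(\big(M^{-\theta_p}+N^{-1/2}\big)\|f\|_L+\varepsilon\Big).
\end{equation}
For inputs of bounded variation, $\theta_1=3/4$ when $d=1$ and $\theta_1=2/3$ when $d=2$. The experiments in \cite{LNS} report a relative version of the mean error $p=1$. In part (c), far fewer features than samples are needed.
\end{remark}

\subsection{Approximation Error Bound}

\begin{theorem}[{\bf Bound on Approximation Error}]\label{approx}
If $\|f\|_L<\infty$, there is $F\in\Fc(\rho)$ with
\[
\|F\|_\rho\le M^{o(1)}\|f\|_L,\qquad\sup_{\ub\in\Uc_n}\|f(\ub)-F(\ub)\|\le M^{-2}\|f\|_L .
\]
\end{theorem}

The factorial in \eqref{class} prevents us from summing one expansion of $f$ in $\Fc(\rho)$ uniformly in $n$. We expand locally instead, and then join the expansions by an approximate partition of unity.

\begin{lemma}\label{local}
For every $\ab\in[0,1]^n$ there is $F_\ab\in\Fc(\rho)$ with $\|F_\ab\|_\rho\le\sqrt2\|f\|_L$ and
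\[
\|K(\ub,\ab)f(\ub)-F_\ab(\ub)\|\le M^{-3}\|f\|_L\quad\text{for all }\ub\in[0,1]^n .
\]
Moreover, $F_\ab(\ub)$ is continuous in $\ab$.
\end{lemma}

\begin{proof}
Assume $\|f\|_L=1$ and put $r=\|\ub-\ab\|_{L^1}$. Define
\[
h_{\ub,I}(\xi_I)=\prod_{i\in I}\big(\one\{\xi_i<u_i\}-\one\{\xi_i<a_i\}\big),
\]
so that
\[
\sum_{|I|=k}\|h_{\ub,I}\|_{L^2}^2=\sum_{|I|=k}\prod_{i\in I}|u_i-a_i|\le\frac{(nr)^k}{k!}.
\]
For $t\in[0,1]$, let $\wb^t$ have independent coordinates, equal to $u_i$ with probability $t$ and to $a_i$ otherwise. The polynomial $g(t)=\E f(\wb^t)$ satisfies $g(1)=f(\ub)$. The expectation is affine in the probability attached to each coordinate, and a mixed difference of $f$ is the integral of the mixed derivative. Hence
\[
\frac{g^{(k)}(t)}{k!}=\E\sum_{|I|=k}\int h_{\ub,I}(\xi_I)\,\partial_If(\xi_I,\wb^t_{-I})\,d\xi_I .
\]
By Cauchy--Schwarz and \eqref{class}, this has norm at most $(L^2r)^{k/2}$. Let $q=\lceil\gamma/L^2\rceil\le2\gamma/L^2$ and
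\[
F_\ab(\ub)=K(\ub,\ab)\sum_{k<q}\frac{g^{(k)}(0)}{k!}
=K(\ub,\ab)\sum_{|I|<q}\int h_{\ub,I}(\xi_I)\,\partial_If(\xi_I,\ab_{-I})\,d\xi_I .
\]
Each integral is a mixed difference of $f$, so it is continuous in $\ab$. By Taylor's theorem the error is at most
\[
\sup_{r\ge0}e^{-\gamma r}(L^2r)^{q/2}=\Big(\frac{L^2q}{2e\gamma}\Big)^{q/2}\le e^{-q/2}\le M^{-3}.
\]

For the norm, note that $|u_i-u_i'|=|u_i-a_i|+|u'_i-a_i|-2\langle h_{\ub,\{i\}},h_{\ub',\{i\}}\rangle$. Thus
\begin{align*}
K(\ub,\ub')&=K(\ub,\ab)K(\ub',\ab)\prod_{i=1}^n\exp\Big(\frac{2\gamma}n\langle h_{\ub,\{i\}},h_{\ub',\{i\}}\rangle\Big)\\
&\succeq K(\ub,\ab)K(\ub',\ab)\sum_I\Big(\frac{2\gamma}n\Big)^{|I|}\langle h_{\ub,I},h_{\ub',I}\rangle,
\end{align*}
where we kept the first two terms of each exponential series. The function $F_\ab$ is linear in the features of the smaller kernel, and enlarging a kernel does not increase norms. Since $kL^2\le\gamma$ for $k<q$,
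\[
\|F_\ab\|_\rho^2\le\sum_{k<q}\Big(\frac n{2\gamma}\Big)^kk!\Big(\frac{L^2}n\Big)^k\le\sum_{k<q}2^{-k}\le2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{unity}
There is a signed measure $\pi$ on $[0,1]^n$ of total variation at most $M^{o(1)}$ such that $|\int K(\ub,\ab)\,d\pi(\ab)-1|\le M^{-3}$ for all $\ub\in\Uc_n$.
\end{lemma}

\begin{proof}
The measure $\pi_\beta=\frac12(\delta_0+\delta_1+\beta\,da)$ on $[0,1]$ has mass $1+\beta/2$, and direct integration gives
\begin{equation}\label{oneD}
\int e^{-\beta|t-a|}\,d\pi_\beta(a)=1\quad\text{for all }t\in[0,1].
\end{equation}
Put $z=\log\log M$ and $q=\lceil z^{-3/4}\log M\rceil$. Choose the level $j$ for which $\beta:=\gamma/n_j$ lies in $[z^{2/3},2^dz^{2/3})$. By \eqref{gamma} we have $2^{-d}z^{-2/3}\log M\le n_j\le z^{-1/6}\log M$. Therefore
\begin{equation}\label{params}
n_j\log(2+\beta)+q(1+\beta)=o(\log M),\qquad
\frac{e\gamma R2^{-\alpha j}}q\le(\log M)^{-\alpha/(2d)}.
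\end{equation}
If $j\ge J$, take $\pi=\pi_{\gamma/n}^{\otimes n}$. It reproduces $1$ exactly, and its mass is $(1+\frac\gamma{2n})^n\le(1+\frac\beta2)^{n_j}$.

Suppose $j<J$. The kernel is the product of the factors $\exp(-\gamma\int_Q|\ub-\ab|)$ over the cubes $Q$ of level $j$. Consider two measures on the coordinates of $\ab$ in $Q$. The first is the product of copies of $\pi_{\gamma/n}$. It has mass at most $e^{\beta/2}$ and integrates the factor to $1$. The second gives all these coordinates a common value with measure $\pi_\beta$, and integrates the factor to
\[
w_Q(\ub)=\int\exp\Big(-\gamma\int_Q|\ub-a|\,dx\Big)\,d\pi_\beta(a).
\]
Comparing $\ub$ with its mean on $Q$ and using \eqref{oneD}, we get $\exp(-\gamma\int_Q|\ub-P_j\ub|)\le w_Q\le1$. Hence $\sum_Q(1-w_Q)\le\gamma R2^{-\alpha j}$ on $\Uc_n$. Define
\[
W(\ub)=\sum_{|\mathcal I|<q}\ \prod_{Q\in\mathcal I}(1-w_Q)\prod_{Q\notin\mathcal I}w_Q ,
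\]
where $\mathcal I$ ranges over sets of cubes. Then $1-W$ is the probability of at least $q$ successes in independent trials with success probabilities $1-w_Q$. By the union bound and \eqref{params},
\[
0\le1-W\le\frac{(\gamma R2^{-\alpha j})^q}{q!}\le M^{-\alpha z^{1/4}/(2d)}\le M^{-3}.
\]
Each $1-w_Q$ is represented by the difference of the two measures, which has variation at most $2e^{\beta/2}$. Taking products and summing at most $2^{n_j}$ terms gives $W=\int K(\cdot,\ab)\,d\pi(\ab)$ with variation at most $(2+\beta)^{n_j}e^{q(1+\beta)}=M^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approx}]
The map $\ab\mapsto F_\ab$ is bounded and weakly continuous into the separable space $\Fc(\rho)$. Let $F=\int F_\ab\,d\pi(\ab)$. Both estimates follow from the two lemmas, since
\[
F(\ub)-f(\ub)=\int\big(F_\ab(\ub)-K(\ub,\ab)f(\ub)\big)\,d\pi+f(\ub)\Big(\int K(\ub,\ab)\,d\pi-1\Big).\qedhere
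\]
\end{proof}

\subsection{Estimation Error Bound}

Let $m=\lfloor M/2\rfloor$ and $M'=M+m$, and draw further independent inputs $\ub_{M+1},\dots,\ub_{M'}$ from $\mu$. They are used only in the analysis. On all $M'$ inputs define
\[
\Kb=\big(K(\ub_\ell,\ub_{\ell'})\big),\quad
\Ab_{\ell,k}=e^{i\langle\omegab_k,\ub_\ell\rangle},\quad
\Kb_\lambda=\Kb+M\lambda\Ib,\quad
\hat\Kb_\lambda=\tfrac1N\Ab\Ab^*+M\lambda\Ib .
\]
We use two inequalities for Hermitian $M'\times M'$ matrices \cite[Theorems 1.1 and 1.2]{Tr}. If $\Xb_1,\dots,\Xb_N$ are independent with $0\preceq\Xb_k\preceq r\Ib$ and $\E\Xb_k=\Ib$, then
\begin{equation}\label{chernoff}
\Pbb\Big(\tfrac12\Ib\preceq\tfrac1N\textstyle\sum_k\Xb_k\preceq2\Ib\Big)\ge1-2M'e^{-N/(8r)}.
\end{equation}
If the $\Yb_k$ are fixed with $\sum_k\Yb_k^2\preceq r\Ib$, and the $\epsilon_k$ are independent uniform signs, then
\begin{equation}\label{rademacher}
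\Pbb\Big(\textstyle\sum_k\epsilon_k\Yb_k\preceq\tfrac12\Ib\Big)\ge1-M'e^{-1/(8r)}.
\end{equation}

\begin{theorem}[{\bf Concentration of the Random Feature Matrix}]\label{conc}
\begin{enumerate}
\item[(i)] Fix inputs with $\Kb_\lambda\succeq M\kappa\Ib$, where $0<\kappa\le1$. If $N\ge\kappa^{-1}\log^2M$, then $\frac12\Kb_\lambda\preceq\hat\Kb_\lambda\preceq2\Kb_\lambda$ with probability at least $1-\delta$.
\item[(ii)] If each coordinate of $\ub$ has a density bounded by $\Lambda$, then $\Kb\succeq c\delta\Lambda^{-1}M^{-2}\Ib$ with probability at least $1-\delta$, where $c$ is absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $\Ab_k$ be the $k$-th column of $\Ab$. Apply \eqref{chernoff} to $\Xb_k=\Kb_\lambda^{-1/2}(\Ab_k\Ab_k^*+M\lambda\Ib)\Kb_\lambda^{-1/2}$, whose norm is at most $M'/(M\kappa)+1\le3/\kappa$.

For (ii), taking the Schur product with a positive semidefinite matrix of unit diagonal does not decrease the least eigenvalue. So it suffices to treat $\gamma=1$. In that case \eqref{kernel} gives
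\[
K(\ub,\ub')\succeq e^{-\|\ub\|_{L^1}}e^{-\|\ub'\|_{L^1}}\cdot\frac1n\sum_{i=1}^n\big(1+2\min\{u_i,u_i'\}\big).
\]
Fix $i$ and order the $i$-th coordinates of the inputs as $t_1<\dots<t_{M'}$, with least gap $\Delta_i$. For $b\in\R^{M'}$ let $B_\ell=\sum_{\ell'\ge\ell}b_{\ell'}$. Then
\[
\sum_{\ell,\ell'}b_\ell b_{\ell'}\big(1+2\min\{t_\ell,t_{\ell'}\}\big)
=B_1^2+2\int_0^1\Big(\sum_{\ell:\,t_\ell>\xi}b_\ell\Big)^2d\xi
\ge\Delta_i\sum_\ell B_\ell^2\ge\frac{\Delta_i}4\sum_\ell b_\ell^2 .
\]
Thus $\Kb\succeq\frac1{4e^2n}\sum_i\Delta_i\,\Ib$. A union bound gives $\Pbb(\Delta_i\le t)\le M'^2\Lambda t$. Take $t=\delta/(2\Lambda M'^2)$. By Markov's inequality, at least half of the $\Delta_i$ exceed $t$ with probability at least $1-\delta$.
\end{proof}

\begin{theorem}[{\bf Bound on Estimation Error}]\label{est}
Let $\lambda\ge0$ and $p\in\{1,2\}$. With probability at least $1-\delta$ the following holds. If $\Kb_\lambda$ is invertible, then every $g\in\Vc^{M'}$ with $g_1=\dots=g_M=0$ satisfies
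\[
\Big(\frac1m\sum_{\ell>M}\|g_\ell\|^p\Big)^{1/p}\le M^{o(1)}\big(M^{-\theta_p}+\sqrt\lambda\big)\|g\|_{\Kb_\lambda}.
\]
\end{theorem}

The gain over $M^{-1/2}$ for $p=1$ comes from the next two lemmas.

\begin{lemma}\label{lowrank}
For every $\tau\ge1/M$ we can write $K=K'+K''$ on $\Uc_n$, with positive semidefinite kernels satisfying $\rank K'\le M^{o(1)}\tau^{-1/s}$ and $K''(\ub,\ub)\le\tau$.
\end{lemma}

\begin{proof}
Let $V_j\subset L^2(D\times[0,1])$ consist of the functions that are constant on each product of a cube of level $j$ with a dyadic interval of length $2^{-\lceil\alpha j\rceil}$. These spaces are nested, their union is dense, and $\dim V_j\le2\cdot2^{j(d+\alpha)}$. Rounding the values of $P_j\ub$ gives a function $\tilde u$ with $\chi_{\tilde u}\in V_j$ and
\[
\|\chi_\ub-\chi_{\tilde u}\|_{L^2}^2=\|\ub-\tilde u\|_{L^1}\le(R+1)2^{-\alpha j}.
\]
Take an orthonormal basis $(\varphi_i)_{i\ge1}$ such that each $V_j$ is spanned by an initial segment, and put $z_i=\sqrt{2\gamma}\langle\chi_\ub,\varphi_i\rangle$. Summing over the levels gives $\sum_ii^tz_i^2\le C_t\gamma$ for each $t\in(0,s)$.

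By \eqref{kernel}, $K(\ub,\ub')=\sum_\nu\phi_\nu(\ub)\phi_\nu(\ub')$, where $\phi_\nu=e^{-|z|^2/2}z^\nu/\sqrt{\nu!}$ and $\nu$ ranges over finitely supported multi-indices. Fix $r>1/t$ and let $a_i=1+i^t/\log\log M$. Then
\[
\sum_\nu a^\nu\phi_\nu(\ub)^2=\exp\Big(\sum_i(a_i-1)z_i^2\Big)\le A:=\exp\Big(\frac{C_t\gamma}{\log\log M}\Big)=M^{o(1)},
\]
\[
\sum_\nu(a^\nu)^{-r}=\prod_i\Big(1+\frac1{a_i^r-1}\Big)\le\exp\Big((\log\log M)^r\sum_ii^{-tr}\Big)=M^{o(1)}.
\]
Let $K'$ collect the terms with $a^\nu\le A/\tau$. The first bound gives $K''(\ub,\ub)\le\tau$, and the second gives $\rank K'\le M^{o(1)}\tau^{-r}$. Finally, $\tau^{-r}\le M^{r-1/s}\tau^{-1/s}$, and $r$ can be taken arbitrarily close to $1/s$.
\end{proof}

Choose vectors $\xb_\ell\in\R^{M'}$ with Gram matrix $\Kb_\lambda$. Let $\Pi$ be the orthogonal projection onto $\{\xb_1,\dots,\xb_m\}^\perp$, and put $\sigma_\ell=\|\Pi\xb_\ell\|_2$.

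\begin{lemma}\label{distance}
For $\ell>m$ we have $\E\sigma_\ell^2\le16M\lambda+M^{-s+o(1)}$.
\end{lemma}

\begin{proof}
Let $x\ge x_0:=16\max\{M\lambda,M^{-s}\}$, and apply Lemma \ref{lowrank} with $\tau=x/16$. Among $\xb_1,\dots,\xb_{m+1}$, let $I$ index those whose squared distance from the span of the other $m$ exceeds $x$. Their Gram matrix $\Bb$ is invertible, and the diagonal entries of $\Bb^{-1}$ are below $1/x$. Hence at least $|I|/2$ eigenvalues of $\Bb$ are at least $x/2$.

On the other hand, $\Bb$ is the sum of a matrix of rank at most $\rank K'$ and a positive semidefinite matrix of trace at most $|I|x/8$. So it has at most $\rank K'+|I|/4$ such eigenvalues, and $|I|\le4\rank K'$. By exchangeability,
\[
\Pbb(\sigma_\ell^2>x)=\frac{\E|I|}{m+1}\le M^{-1+o(1)}x^{-1/s}.
\]
Integrating over $x\ge x_0$ and adding $x_0$ proves the claim, since $s\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
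Let $\eb_\ell=\Pi\xb_\ell/\sigma_\ell$, with $\eb_\ell=0$ if $\sigma_\ell=0$. Put $t=\log^2M$ and
\[
\Sb=t\Ib+\sum_{k=1}^m\big(\eb_{M+k}\eb_{M+k}^\top+\eb_{m+k}\eb_{m+k}^\top\big),\qquad
\Yb_k=\Sb^{-1/2}\big(\eb_{M+k}\eb_{M+k}^\top-\eb_{m+k}\eb_{m+k}^\top\big)\Sb^{-1/2}.
\]
Since $\|\Sb^{-1/2}\eb_\ell\|_2^2\le1/t$ and $(\Xb-\Xb')^2\preceq2\Xb^2+2\Xb'^2$, we have $\sum_k\Yb_k^2\preceq(2/t)\Ib$. Exchanging the inputs $m+k$ and $M+k$ preserves the law of the sample and, up to an isometry, only changes the sign of $\Yb_k$. So \eqref{rademacher} gives $\sum_k\Yb_k\preceq\frac12\Ib$ with probability at least $1-M'e^{-t/16}\ge1-\delta/2$.

Suppose first that $g$ is real and scalar. Write $g_\ell=\langle\xb_\ell,\wb\rangle$ with $\|\wb\|_2=\|g\|_{\Kb_\lambda}$. Then $\Pi\wb=\wb$, so $g_\ell=\sigma_\ell\langle\eb_\ell,\wb\rangle$, and $\wb\perp\eb_{m+k}$ for $k\in[m]$. Testing the matrix inequality on $\Sb^{1/2}\wb$ shows that $X=\sum_{\ell>M}\langle\eb_\ell,\wb\rangle^2$ satisfies $X\le\frac12(X+t\|\wb\|_2^2)$. Summing over the real coordinates of $\Vc$, we obtain for general $g$
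\[
\sum_{\ell>M}\frac{\|g_\ell\|^2}{\sigma_\ell^2}\le t\,\|g\|_{\Kb_\lambda}^2 .
\]
The case $p=2$ follows from $\sigma_\ell^2\le1+M\lambda$. For $p=1$, Cauchy--Schwarz gives
\[
\frac1m\sum_{\ell>M}\|g_\ell\|\le\Big(\frac1m\sum_{\ell>M}\sigma_\ell^2\Big)^{1/2}\Big(\frac tm\Big)^{1/2}\|g\|_{\Kb_\lambda},
\]
and we apply Lemma \ref{distance} with Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We prove (a) and (b) together. Let $\kappa=\lambda$ in (a) and $\kappa=c\delta\Lambda^{-1}M^{-3}$ in (b). In both cases $\kappa\ge M^{-4}$ and $N\ge\kappa^{-1}\log^2M$. By Theorems \ref{conc} and \ref{est} and Markov's inequality, there is an event $\mathcal E$ of probability at least $1-4\delta$ on which the conclusion of Theorem \ref{est} holds and
\[
\Kb_\lambda\succeq M\kappa\Ib,\qquad
\tfrac12\Kb_\lambda\preceq\hat\Kb_\lambda\preceq2\Kb_\lambda,\qquad
\sum_{\ell\le M}\|v_\ell-f(\ub_\ell)\|^2\le M\varepsilon^2/\delta .
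\]
Let $y_\ell=v_\ell$ for $\ell\le M$ and $y_\ell=f(\ub_\ell)$ for $\ell>M$. Take $F$ from Theorem \ref{approx}. Its vector of values has $\Kb_\lambda$-norm at most $\|F\|_\rho$. Hence, on $\mathcal E$,
\[
\|y\|_{\Kb_\lambda}\le\|F\|_\rho+\frac{\sqrt{M'}M^{-2}\|f\|_L+\varepsilon\sqrt{M/\delta}}{\sqrt{M\kappa}}
\le\Gamma:=\|F\|_\rho+2\|f\|_L+\frac{\varepsilon}{\sqrt{\kappa\delta}} .
\]

Let $b\in\Vc^{M'}$ be supported on $[M]$ and solve $(\hat\Kb_\lambda b)_\ell=v_\ell$ for $\ell\le M$. The solution of \eqref{model} is $c=\Ab^*b/N$. Thus $\hat y=\hat\Kb_\lambda b$ has entries $\hat f(\ub_\ell)$ for $\ell>M$. The vector $g=y-\hat y$ vanishes on $[M]$, so $\langle g,b\rangle=0$ and
\[
\|g\|_{\hat\Kb_\lambda}^2+\|\hat y\|_{\hat\Kb_\lambda}^2=\|y\|_{\hat\Kb_\lambda}^2\le2\Gamma^2 .
\]
It follows that $\|g\|_{\Kb_\lambda}\le2\Gamma$ and $\sup\|\hat f\|^2\le N\sum_k\|c_k\|^2\le\|\hat y\|^2_{\hat\Kb_\lambda}\le2\Gamma^2$. Writing $Z=\|f-\hat f\|^p$, we have on $\mathcal E$
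\begin{equation}\label{empirical}
\sup Z\le(2\Gamma)^p,\qquad
\Big(\frac1m\sum_{\ell>M}Z(\ub_\ell)\Big)^{1/p}\le M^{o(1)}\big(M^{-\theta_p}+\sqrt\lambda\big)\Gamma .
\end{equation}

With probability at least $1-8\delta$, the training data and features are such that $\mathcal E$ has conditional probability at least $1/2$. Fix such data and features, which also fixes $Z$. If $\int Z\,d\mu\le16(2\Gamma)^p/m$, the desired bound holds because $\theta_p\le1/p$. Otherwise, Chebyshev's inequality shows that the empirical mean in \eqref{empirical} is at least $\frac12\int Z\,d\mu$ with conditional probability at least $3/4$. That event meets $\mathcal E$, and the bound follows again. This proves (a) and (b) with $8\delta$ in place of $\delta$.

For (c), the estimator is linear in the labels, and (a) bounds the part fitted to the $v_\ell$. The rest is $\sum_{\ell\le M}w_\ell(\ub)\zeta_\ell$ for scalar weights $w_\ell$. Its expected squared $L^2(\mu)$ norm is at most $\varsigma^2\,\E\sum_\ell|w_\ell(\ub_{M+1})|^2$. Restrict all matrices to the first $M+1$ inputs and let $\Hb=\Ib-M\lambda\hat\Kb_\lambda^{-1}$, so $0\preceq\Hb\preceq\Ib$. Block inversion gives
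\[
w_\ell(\ub_{M+1})=\frac{\Hb_{M+1,\ell}}{1-\Hb_{M+1,M+1}},\qquad
1-\Hb_{M+1,M+1}\ge\frac{M\lambda}{1+M\lambda}\ge\frac12 .
\]
We use exchangeability, the concavity of $\Xb\mapsto\tr\Xb(\Xb+M\lambda\Ib)^{-1}$, and Lemma \ref{lowrank} with Weyl's inequality:
\[
\E\sum_\ell|w_\ell(\ub_{M+1})|^2\le\frac4M\E\tr\Hb\le\frac4M\E\tr\Kb\Kb_\lambda^{-1}\le\frac4M\Big(M^{o(1)}\tau^{-1/s}+\frac{2\tau}\lambda\Big).
\]
For $\tau=\lambda^{s/(1+s)}$ this is $M^{-2\theta_*+o(1)}$. Markov's inequality proves (c) with $9\delta$ in place of $\delta$. Replacing $\delta$ by $\delta/9$ completes the proof.
\end{proof}

\section{Error Analysis for Random Feature Operator Learning}\label{Sec:Operator}

We now consider operators of the form
\begin{equation}\label{composite}
G(u)=H\big(\psi(\cdot,u(\cdot))\big).
\end{equation}
The constitutive law $\psi:D\times[0,1]\to[b_-,b_+]$ is measurable, and $L_\psi$-Lipschitz in its second argument with $L_\psi\ge1$. The solution operator $H$ is defined on the set $\Bc$ of measurable $b:D\to[b_-,b_+]$. The method knows neither $\psi$ nor $H$. In this section, constants and the factors $M^{o(1)}$ may depend on both.

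For $r\in\{1,\infty\}$, we call $H$ \emph{$L^r$-holomorphic} if, for some $\varrho>0$, it extends to a bounded holomorphic map on the $\varrho$-neighborhood of $\Bc$ in complex $L^r(D)$.

\begin{assumption}\label{admissible}
The map $H$ is $L^\infty$-holomorphic and bounded by $B$. There are $L_H\ge1$ and functions $m_k\ge0$ on $D^k$, with $m_1$ bounded and $\|m_k\|_{L^2}\le B\,k!\,L_H^k$, such that
\[
\big\|H^{(k)}(b)[h_1,\dots,h_k]\big\|\le\int_{D^k}m_k(x)\prod_{i=1}^k|h_i(x_i)|\,dx\qquad(k\ge1,\ b\in\Bc,\ h_i\in L^\infty).
\]
\end{assumption}

Every $L^1$-holomorphic map satisfies this assumption. Indeed, Cauchy's estimate on a polydisc gives the constant majorant $m_k=B(k/\varrho)^k\le B\,k!\,(e/\varrho)^k$.

\begin{lemma}[{\bf Mixed Smoothness on Every Grid}]\label{verify}
Under Assumption \ref{admissible}, $G$ is Lipschitz with respect to the $L^1$ norm, and its restriction $f$ to $[0,1]^n$ satisfies $\|f\|_L\le B$ with $L=L_HL_\psi$.
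\end{lemma}

\begin{proof}
The first claim holds because $\Bc$ is convex and $m_1$ is bounded. Let $|I|=k$. A mixed difference of $f$ over $\prod_{i\in I}[t_i,t_i']$ is an average of values $H^{(k)}(b)[(h_i)_{i\in I}]$, with $b\in\Bc$ and $h_i=\one_{D_i}(\psi(\cdot,t_i')-\psi(\cdot,t_i))$. The mixed difference quotients are therefore bounded. So $\partial_If$ exists weakly, also when the other variables are fixed, and
\[
\|\partial_If\|\le L_\psi^k\int_{D_I}m_k\le L_\psi^kn^{-k/2}\|m_k\|_{L^2(D_I)}.
\]
Here $D_I$ is the product of the cubes $D_i$, $i\in I$, in any of the $k!$ orders. All these products are disjoint, so the left side of \eqref{class} is at most $L_\psi^{2k}n^{-k}\|m_k\|_{L^2}^2/k!$.
\end{proof}

\begin{lemma}[{\bf Solution Operators}]\label{pdes}
Let $\Vc=L^2(D)$, and let $\nu,T>0$ be arbitrary. Assumption \ref{admissible} holds for the following maps.
\begin{enumerate}
\item[(i)] \emph{Burgers' equation.} $H(b)=w(T)$, where $w_t+ww_x=\nu w_{xx}$ on the unit circle and $w(0)=b$.
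\item[(ii)] \emph{Navier--Stokes equation.} $H(b)=w(T)$, where $w$ is the vorticity on the two-dimensional torus with viscosity $\nu$, vorticity forcing $b-\int b$, and a fixed mean-zero $w(0)\in L^2$.
\item[(iii)] \emph{Helmholtz equation.} $H(b)=w$, where $-\Delta w-bw=g$ in $D$ and $w=0$ on $\partial D$. Here $d\le3$, $g\in L^2$ is fixed, and $[b_-,b_+]$ contains no Dirichlet eigenvalue of $-\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Extend $b$ periodically. The Cole--Hopf formula is
\[
H(b)(x)=\frac{\int_\R\frac{x-y}TE_b(x,y)\,dy}{\int_\R E_b(x,y)\,dy},\qquad
E_b(x,y)=\exp\Big(-\frac{(x-y)^2}{4\nu T}-\frac1{2\nu}\int_0^yb\Big).
\]
Since $|\int_0^yb|\le(1+|y|)\|b\|_{L^1}$, the numerator and denominator are entire maps from $L^1$ to $C[0,1]$, bounded and Lipschitz on bounded sets. The denominator is uniformly positive on $\Bc$. Hence $H$ is $L^1$-holomorphic.

(ii) Let $X$ be the space of continuous paths on $[0,T]$ in mean-zero $L^2$. The mild equation is
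\[
w+\mathcal Q(w,w)=e^{\nu t\Delta}w(0)+\mathcal Lb,
\]
where $\mathcal Q$ and $\mathcal L$ are the Duhamel integrals of the transport term and the forcing. The map $\mathcal L:L^1\to X$ is bounded, because $\|e^{\nu t\Delta}\|_{L^1\to L^2}\le Ct^{-1/2}$. The Biot--Savart law maps $L^2$ to $L^4$, and $\|e^{\nu t\Delta}\operatorname{div}\|_{L^{4/3}\to L^2}\le Ct^{-3/4}$. Thus
\[
\|\mathcal Q(w,w')(t)\|_{L^2}\le C\int_0^t(t-t')^{-3/4}\|w(t')\|_{L^2}\|w'(t')\|_{L^2}\,dt' .
\]
For $b\in\Bc$ the solution exists globally, and the enstrophy inequality bounds it in $X$ uniformly in $b$. For $w$ in any bounded subset of $X$, the operators $\mathcal Q(w,\cdot)$ and $\mathcal Q(\cdot,w)$ have norm at most $1/4$ in the equivalent norm $\sup_te^{-At}\|\cdot\|_{L^2}$, if $A$ is large. So the linearized equation has a uniformly bounded inverse, and complex solutions in $X$ are unique. The implicit function theorem gives uniformly bounded holomorphic solutions on $L^1$ balls of a fixed radius around the points of $\Bc$. They agree on overlaps by uniqueness, so $H$ is $L^1$-holomorphic.

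(iii) A Neumann series about the midpoint of $[b_-,b_+]$ shows that $R_b=(-\Delta-b)^{-1}$ is holomorphic and uniformly bounded on $L^2$, for $b$ in an $L^\infty$ neighborhood of $\Bc$. As $d\le3$, the Green's function $g_0$ of $R_0$ satisfies $\sup_x\|g_0(x,\cdot)\|_{L^2}<\infty$. The identity $R_b=R_0+R_0bR_0+R_0bR_bbR_0$ then bounds the kernel of $R_b$ by $\bar g=g_0+C$. In particular, $\|R_b\|_{L^1\to L^2}$ and $\|w\|_{L^\infty}$ are uniformly bounded. Summing over permutations $\pi$ of $[k]$,
\[
H^{(k)}(b)[h_1,\dots,h_k]=\sum_\pi R_bh_{\pi(1)}R_bh_{\pi(2)}\cdots R_bh_{\pi(k)}w .
\]
We may take $m_k=C\sum_\pi\prod_{i<k}\bar g(x_{\pi(i)},x_{\pi(i+1)})$. Integrating one variable at a time gives $\|m_k\|_{L^2}\le k!\,C^k$.
\end{proof}

In the next two theorems the inputs have an arbitrary law on $\Uc$, and $\|\cdot\|_p$ is the $L^p$ norm for that law, $p\in\{1,2\}$. We take $\gamma=\log M\sqrt{\log\log M}$, with $N$ and $\lambda$ as in \eqref{summary}, and $M$ large.

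\begin{theorem}[{\bf Generalization Error Bound for Operator Learning}]\label{OL}
Let $G$ have the form \eqref{composite}, with $H$ satisfying Assumption \ref{admissible}. With probability at least $1-\delta$,
\[
\|G-\hat G\|_p\le M^{o(1)}\big(M^{-\theta_p}+N^{-1/2}+n^{-\alpha/d}\big).
\]
Under the conditions of Theorem \ref{main}(b), min-norm interpolation has error at most $M^{-\theta_p+o(1)}$ with the same probability, provided the inputs are grid functions or $n^{\alpha/d}\ge M^{3/2}$.
\end{theorem}

\begin{proof}
Let $f$ be the restriction of $G$ to step functions. By Lemma \ref{verify} and Assumption \ref{inputs}, $\|f\|_L\le B$ and $\|G(u)-f(S_\Uc u)\|\le Cn^{-\alpha/d}$. The last difference vanishes for grid functions. Apply Theorem \ref{main} to $(\ub,v)=(S_\Uc u,G(u))$.
\end{proof}

\begin{remark}
Inviscid conservation laws $w_t+\operatorname{div}A(w)=0$ on the torus are covered before shocks form, with $\Vc=H^{-r}$ and $r>d/2$. Consider Brenier's transport-collapse map \cite{Br},
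\[
G(u)=\int_D\int_0^{u(y)}\delta_{y+TA'(\xi)}\,d\xi\,dy .
\]
It is $L^1$-Lipschitz and additive over the cubes, with $\|\partial_if\|\le C/n$. So the proof of Theorem \ref{OL} applies. If $T\Lip(A')\Lip(u)<1$, the density of $G(u)$ at $x$ is the unique root of $\xi=u(x-TA'(\xi))$. This is the solution at time $T$ with initial datum $u$.
\end{remark}

For Darcy flow, $-\operatorname{div}(b\nabla w)=g$ with $b_->0$ and $\Vc=H^1_0(D)$, the complex Lax--Milgram lemma gives $L^\infty$-holomorphy \cite{CD}. For H\"older inputs this weaker property already yields an algebraic rate.

\begin{theorem}[{\bf Error Bound for Darcy-Type Operators}]\label{darcy}
Let $G$ have the form \eqref{composite}, where $H$ is $L^\infty$-holomorphic and $\psi$ is also uniformly $\alpha$-H\"older in $x$. Suppose that the inputs lie in a fixed ball of $C^\alpha(D)$. With probability at least $1-\delta$,
\[
\|G-\hat G\|_p\le M^{o(1)}\Big(\big(M^{-\theta_p}+N^{-1/2}\big)^{s}+n^{-\alpha/d}\Big).
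\]
\end{theorem}

\begin{proof}
Fix $0<\alpha'<\alpha$ and $d'>d$. For a large fixed $j_0$ and complex $z$, define
\[
T_z=P_{j_0}+\sum_{j>j_0}z^j(P_j-P_{j-1}),\qquad
H_k(b)=\frac1{2\pi i}\oint_{|z|=2^{-d'}}H(T_zb)\,\frac{dz}{z^{k+1}} .
\]
Let $|z|\le2^{-d'}$. Then $\|T_z\|_{L^1\to L^\infty}\le C$. For $b\in\Bc$ we also have $P_{j_0}b\in\Bc$ and $\|T_zb-P_{j_0}b\|_{L^\infty}\le\varrho/2$. Hence $H_k$ is $L^1$-holomorphic, with bound $C2^{d'k}$ and a radius independent of $k$. By Lemma \ref{verify}, the map $f(\ub)=\sum_{k\le k_0}H_k(\psi(\cdot,\ub))$ has $\|f\|_L\le C2^{d'k_0}$, with $L$ independent of $k_0$.

Now let $b=\psi(\cdot,S_\Uc u)$ for an input $u$. Its oscillation on every cube of level $j$ is at most $C2^{-\alpha j}$. If $j_0$ is large, $\|T_zb-P_{j_0}b\|_{L^\infty}\le\varrho/2$ therefore holds on the larger disc $|z|\le2^{\alpha'}$, and $T_1b=b$. The $H_k(b)$ are the Taylor coefficients of $z\mapsto H(T_zb)$, so $\|H_k(b)\|\le C2^{-\alpha'k}$ and they sum to $H(b)$. Since $H$ is $L^\infty$-Lipschitz on $\Bc$,
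\[
\|G(u)-f(S_\Uc u)\|\le C\big(2^{-\alpha'k_0}+n^{-\alpha/d}\big).
\]
Apply \eqref{summary} with $2^{-k_0(d+\alpha)}\asymp M^{-\theta_p}+N^{-1/2}$. The estimator does not depend on $\alpha'$ or $d'$, so we may let $\alpha'\to\alpha$ and $d'\to d$.
\end{proof}

\section{Lower Bounds}\label{Sec:lower}

\subsection{Arbitrary Estimators}

\begin{theorem}[{\bf Minimax Lower Bound}]\label{minimax}
There are $c,C>0$, depending only on $d$ and $\alpha$, with the following property. Let $\Vc=\C$, $M\ge2$ and $n\ge CM$. Fix any estimator $\tilde f$ based on $M$ independent samples, and one of the bounds
\begin{enumerate}
\item[(i)] $\|f-\tilde f\|_{L^1(\mu)}\ge cM^{-\theta_1}$, for exact labels;
\item[(ii)] $\|f-\tilde f\|_{L^2(\mu)}\ge cM^{-\theta_2}$, for exact labels;
\item[(iii)] $\|f-\tilde f\|_{L^1(\mu)}\ge cM^{-\theta_*}$, for labels with standard Gaussian noise.
\end{enumerate}
Then there are a law $\mu$ on $\Uc_n$, with coordinate densities at most $4$, and a target with $\|f\|_L\le1$, for which this bound holds with probability at least $1/8$.
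\end{theorem}

\begin{proof}
We use Assouad's method for (i) and (iii). Fix a level $j\le J$. Let $T=\lceil2^{\alpha j}\rceil$ and $t_l=(l-\frac12)/T$. Let $(W_{rQ})$ be a Hadamard matrix of order $n_j$, with columns indexed by the cubes of level $j$. Take $\mu$ to be the law of
\[
\ub=t_l+\tau+\frac1{4T}\sum_QW_{rQ}\one_Q,
\]
where $(l,r,\tau)$ is uniform on $[T]\times[n_j]\times[-\frac1{8T},\frac1{8T}]$. These functions are constant on the cubes of level $j$ and oscillate by at most $2^{-\alpha j}$, so they lie in $\Uc_n$. The coordinate densities are at most $4$.

Let $\varphi_l$ be $1$-Lipschitz, supported in $|\xi-t_l|\le\frac1{2T}$, and equal to $\pm\frac1{8T}$ on $t_l\pm[\frac1{8T},\frac3{8T}]$. For signs $\epsilon_{lr}$ define
\[
f(\ub)=\sum_{l,Q}c_{lQ}\int_Q\varphi_l(\ub(x))\,dx,\qquad c_{lQ}=n_j^{-1/2}\sum_r\epsilon_{lr}W_{rQ}.
\]
Since $\sum_Qc_{lQ}^2=n_j$, we have $\sum_i\int_0^1|\partial_if|^2\le1/n$. Higher mixed derivatives vanish, and $f(0)=0$ gives $|f|\le1$. Thus $\|f\|_L\le1$. On the inputs with index $(l,r)$, the target equals $\epsilon_{lr}A$, where
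\[
A=\frac1{8T\sqrt{n_j}}\asymp M_1^{-\theta_1},\qquad M_1=Tn_j .
\]

For exact labels, flipping one sign changes the law of the data by at most $M/M_1$ in total variation. With noise, the Kullback--Leibler divergence is $2A^2M/M_1$. Choose the least $j$ for which the relevant quantity is at most $1/2$; then $j\le J$ if $C$ is large. This gives $A\asymp M^{-\theta_1}$ in case (i) and $A\asymp M^{-\theta_*}$ in case (iii). In both cases the total variation is at most $1/2$, by Pinsker's inequality in the second.

We may assume that $\tilde f$ takes values in $[-A,A]$, so that $|\tilde f-A|+|\tilde f+A|=2A$. For uniformly random signs, the expected $L^1(\mu)$ error is then at least $A/2$. The error never exceeds $2A$, so it is at least $A/4$ with probability at least $1/8$. The same is true for some fixed signs.

For (ii), use constant inputs. Their value is uniform on $[\frac34,1]$ with probability $1/M$, and uniform on $[0,\frac14]$ otherwise. Let $f=\pm\int_D(\ub-\frac14)_+$, so that $\|f\|_{L^2(\mu)}\ge\frac12M^{-1/2}$. All labels vanish with probability at least $1/4$. On that event the error is at least $\|f\|_{L^2(\mu)}$ for one of the two signs.
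\end{proof}

\subsection{Isotropic Features and Radial Kernels}

\begin{theorem}[{\bf Logarithmic Lower Bound}]\label{isotropic}
Let $f(\ub)=\int_D|\ub-\frac12|$, $\alpha=R=1$ and $J\ge4$. There are $c,C>0$, depending only on $d$, and a law $\mu$ on $\Uc_n$ with coordinate densities at most $C$, such that the following holds whenever $N\ge2$ and $n\ge C\log N$. Let $\mathcal G$ be either of the sets
\[
\Big\{\sum_{k=1}^Ng_k(\langle\omegab_k,\ub\rangle)\Big\},\qquad\Big\{\sum_{k=1}^Ng_k(\|\ub-\ub_k\|_2)\Big\},
\]
where the $g_k$ range over all continuous functions. The $\omegab_k$ are independent samples from any rotation-invariant law on $\R^n$, and the $\ub_k$ are independent samples from $\mu$. With probability at least $1-1/N$,
\[
\inf_{g\in\mathcal G}\|f-g\|_{L^2(\mu)}\ge c(\log N)^{-9/2}.
\]
\end{theorem}

This covers Gaussian and isotropic Student's $t$ features, and RBF and Mat\'ern kernel regression, for any bandwidth and any training rule. For the same $f$ and $\mu$, \eqref{summary} with $M=N$ gives error $N^{-1/2+o(1)}$.

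\begin{proof}
For a cube $Q$ of level $j<J$, let $h_Q$ equal $1$ and $-1$ on its two halves in the first coordinate, and $0$ elsewhere. These functions are mutually orthogonal. To sample from $\mu$, choose $j\in\{3,\dots,J-1\}$ with probability proportional to $n_j^{-2}$, draw $y$ uniformly from the unit sphere of $\R^{n_j}$, and set
\[
\ub=\frac12+\frac1{2\sqrt{n_j}}\sum_Qy_Qh_Q .
\]
Then $\|\ub-P_i\ub\|_{L^1}$ is at most $1/n_j$ for $i\le j$ and vanishes for $i>j$, so $\ub\in\Uc_n$. Given $j$, each coordinate has density at most $2n_j$. The mixture therefore has bounded coordinate densities.

Fix the least $j\ge3$ such that $q=n_j$ satisfies $2^q\ge8N^2$. Then $q=O(\log N)$, and $j<J$ if $C$ is large. This level has probability at least $q^{-2}$, and on its sphere $f=\frac12q^{-3/2}\sum_Q|y_Q|$.

We use standard facts on spherical harmonics \cite[Chapter 2]{AH}. Let $\mathcal H$ be the space of harmonics of degree $q$ in $q$ variables, and let $Z$ be its zonal polynomial with $Z(1)=1$. Then
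\[
\dim\mathcal H\ge\binom{2q-2}q\ge2^{q-2},\qquad
\E\,Z(\langle a,y\rangle)Z(\langle a',y\rangle)=\frac{Z(\langle a,a'\rangle)}{\dim\mathcal H}
\]
for unit vectors $a,a'$. Since $4$ divides $q$,
\[
Z(0)=\frac{(q-1)!!}{(q-1)(q+1)\cdots(2q-3)}>0,\qquad
Z(0)^2\dim\mathcal H\ge\frac{((q-1)!!)^2}{q!}\ge\frac1q .
\]
A coordinate $y_1$ has density $p_0w(t)$, where $w=(1-t^2)^{(q-3)/2}$ and $p_0\ge1/2$. Multiply the equation $((1-t^2)wZ')'=-q(2q-2)wZ$ by $t$ and integrate by parts twice on $[0,1]$. This gives
\[
\E\,|y_1|Z(y_1)=-\frac{2p_0Z(0)}{(q-1)(2q-1)} .
\]
So the projection of $|y_1|$ onto $\mathcal H$, which is a multiple of $Z(y_1)$, has squared norm at least $1/(4q^5)$. The projections of the different $|y_Q|$ have nonnegative inner products, because $Z(0)>0$. Hence the projection $Y$ of $f$ satisfies $\|Y\|^2\ge1/(16q^7)$.

On this sphere, the $k$-th term of an element of $\mathcal G$ is a function of $\langle z_k,y\rangle$, where $z_k=(\langle\omegab_k,h_Q\rangle)_Q$ or $z_k=(\langle\ub_k,h_Q\rangle)_Q$. In both cases the $z_k$ are independent and rotation invariant; in the second case $z_k=0$ unless $\ub_k$ has level $j$. The projection of $\mathcal G$ onto $\mathcal H$ therefore lies in the span $E$ of the functions $Z(\langle z_k/\|z_k\|_2,y\rangle)$ with $z_k\ne0$.

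The expectation of the orthogonal projection $\Pi_E$ commutes with rotations. By Schur's lemma it is a multiple of the identity, so $\E\|\Pi_EY\|^2\le N\|Y\|^2/\dim\mathcal H$. By Markov's inequality, $\|\Pi_EY\|^2\le\frac12\|Y\|^2$ with probability at least $1-1/N$. On this event every $g\in\mathcal G$ has $\|f-g\|_{L^2(\mu)}^2\ge q^{-9}/32$.
\end{proof}

\section{Conclusion}

Tensor-product Cauchy features attain the minimax exponents for operators of mixed Sobolev smoothness one. The exponents depend only on the physical dimension and the regularity of the inputs. Isotropic features have no mesh-independent algebraic rate on the same class.

The results are asymptotic, and the $o(1)$ terms from our proof decay very slowly. Optimality refers to the class; an individual PDE may be easier. We do not claim that the exponent in Theorem \ref{darcy}, or the number of features needed for exact interpolation, is optimal. Unbounded Gaussian inputs, discontinuous Darcy coefficients and solutions with shocks are not covered.

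\end{document}
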